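\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}_n}
\newcommand{\cF}{\mathcal{F}_n}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\hD}{\widehat{\Delta}}

\title{Arithmetic limits to asymptotic inference under coin-flip rerandomization with discrete covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under rerandomization with a fixed balance threshold, smooth M-estimators keep the influence function they have under simple randomization. B.~Wang and F.~Li conjectured that the asymptotic theory extends to shrinking thresholds and to best-choice rerandomization. We study how far it extends when candidate allocations are drawn by coin flips and a fixed number $q$ of rerandomization variables take finitely many values. For integer-valued variables, it extends to all vanishing thresholds $t_n\gg n^{-1}$. For $t_n\ll n^{-1}$ and a rational allocation probability, we give a necessary and sufficient condition, which counts approximate integer relations among the covariate means. The critical threshold is $n^{-1}$ if the means satisfy an exact relation, is $n^{-1-1/q}$ for almost every mean vector, and is never smaller. For almost every covariate distribution with $m\ge q+2$ real support points, the theory extends to thresholds $n^{-m/q+\varepsilon}$ and to the best of $n^{m/2-\varepsilon}$ candidates. These exponents are optimal: beyond them, under equal allocation and with a prognostic covariate, even the unadjusted and ANCOVA estimators lose root-$n$ consistency. We find their exact rates for odd sample sizes, when the support points and their probabilities are drawn from a density.
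\end{abstract}

\section{Introduction}

Rerandomization \cite{MR} draws candidate treatment allocations until the Mahalanobis distance between the covariate means of the two arms falls below a threshold $t$. Its large-sample theory was first developed for the unadjusted and linearly adjusted estimators \cite{LDR,LD}. B.~Wang and F.~Li \cite{WL} extended it to general M-estimators, with candidates drawn by independent coin flips. They showed that the influence function is unchanged, and that the limit distribution of several adjusted estimators, including ANCOVA under equal allocation, does not depend on $t$. Related results are available for finely stratified designs \cite{Cy}, survival outcomes \cite{CL} and quantile effects \cite{HW}.

A smaller threshold never increases the asymptotic variance in \cite{WL}, so it is natural to let $t=t_n$ tend to zero. For the unadjusted estimator with fixed arm sizes, Y.~Wang and X.~Li analyzed this regime \cite{WL22}, as well as best-choice rerandomization, which keeps the most balanced of $\nu_n$ candidates \cite{WL25}. They require the acceptance probability, or $1/\nu_n$, to dominate a Berry--Esseen error. For bounded integer-valued covariates this error is at least of order $n^{-1/2}$. The discussion section of \cite{WL} conjectures that both theories extend to M-estimators.

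However, this leaves open how small $t_n$, or how large $\nu_n$, can be. The design in \cite{WL} makes the question delicate. Its arm sizes are random, and they are the denominators of the two covariate means. With discrete covariates, tight balance asks two fractions to be almost equal, and only some denominators permit this. The balance criterion thus becomes a problem of Diophantine approximation, and selects arm sizes accordingly.

In this paper, we confirm the conjectured extension to M-estimators for finitely supported rerandomization variables, and find where it stops. First, for integer-valued variables, a rational allocation probability and $t_n\ll n^{-1}$, we give an exact criterion that applies to every vector of covariate means. With one binary covariate, the critical threshold is $n^{-1}$ if its prevalence is rational and $n^{-2}$ if it is irrational. With $q$ covariates, almost every mean vector allows acceptance probabilities down to order $n^{-(q+1)/2}$, well below the Berry--Esseen scale, and no mean vector allows less. Next, we give an example in which slightly more than $\sqrt n$ candidates reduce the coverage of a nominal 95\% interval to at most 61\%. Finally, for covariates with $m\ge q+2$ generic real values, we show that the critical number of candidates is $n^{m/2+o(1)}$. With polynomially more candidates, equal allocation, odd $n$ and a prognostic covariate, the error of ANCOVA is of order $\sqrt{\log n/n}$. Under a correspondingly small threshold it is polynomially larger than $n^{-1/2}$.

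Our arguments use several ideas from other fields. Arithmetic structure governs the small-ball probabilities of weighted coin flips \cite{RV} and produces a phase transition in number partitioning \cite{BCP}. Sums of independent variables with $m$ generic atoms admit Edgeworth expansions only up to order $n^{-(m-1)/2}$ \cite{DF}. Gaussian sums over a lattice behave like integrals when the dual lattice has no short vector \cite{MiR}. Our Lemma~\ref{lem:short} is an elementary estimate of the nondivergence type studied in \cite{KM}. To our knowledge, the resulting criterion and rates for rerandomization are new.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:int} treats integer-valued variables, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:gen} treats general discrete variables. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Notation, designs, and M-estimation}\label{sec:setup}

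\subsection{Assumptions}

Individual $i$ has potential outcomes $Y_i(1),Y_i(0)$, covariates $X_i$ and treatment $A_i\in\{0,1\}$. Write $W_i=(Y_i(1),Y_i(0),X_i)$, $O_i(a)=(Y_i(a),a,X_i)$ and $O_i=O_i(A_i)$. The rerandomization variables $X_i^r\in\RR^q$ are part of $X_i$. We write $|x|$ for the Euclidean norm and $\|x\|$ for the distance from $x$ to the nearest integer point.

\begin{assumption}[Sampling and discreteness]\label{a1}
The $W_i$ are independent draws from a distribution that does not depend on $n$. Moreover $X^r=BZ$, where $B$ is a real $q\times d$ matrix of rank $q$, and $Z$ is a function of $X$ with finite support in $\ZZ^d$. The differences of its support points generate the group $\ZZ^d$.
\end{assumption}

Let $\mu=E[Z]$ and $\Sigma=Var(Z)$. The Mahalanobis distance is affinely invariant, so Assumption~\ref{a1} covers every finitely supported $X^r$ with nonsingular covariance. If $X^r$ is integer-valued, a rational affine change of coordinates gives $d=q$ and $B=I_q$. We call this the \emph{integer case}.

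\subsection{Threshold and best-choice rerandomization}

A candidate allocation consists of $n$ independent Bernoulli$(\pi)$ variables, with $\pi\in(0,1)$. For an allocation $(A_1,\dots,A_n)$, define
\[
T=\sum_i Z_i,\quad \Zb=\frac Tn,\quad N=\sum_iA_i,\quad U=\sum_iA_iZ_i,\quad J=U-N\Zb,\quad G=\frac{N-\pi n}{\sqrt n}.
\]
The difference between the arm means of $X^r$ is $nBJ/\{N(n-N)\}$. With $\widehat\Sigma=n^{-1}\sum_i(Z_i-\Zb)(Z_i-\Zb)^\top$, the Mahalanobis distance used in \cite{WL} is
\begin{equation}\label{eq:M}
M=\frac{n}{N(n-N)}\,(BJ)^\top(B\widehat\Sigma B^\top)^{-1}BJ .
\end{equation}
We set $M=\infty$ when this is undefined. \emph{Threshold rerandomization} uses the first candidate with $M<t_n$, and is defined only if such an allocation exists. The chi-squared approximation assigns it an acceptance probability of order $t_n^{q/2}$. \emph{Best-choice rerandomization} draws $\nu_n$ candidates and uses one with the smallest $M$, breaking ties at random. Throughout, $t_n\to0$ and $\nu_n\to\infty$.

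\subsection{M-estimation}

An M-estimator $\widehat\theta$ solves $\sum_i\psi(O_i;\theta)=0$, and $\hD$ is its first entry. As in \cite{WL}, we suppose that a solution exists and impose the following conditions. Let $\Psi(\theta)=\pi E[\psi(O(1);\theta)]+(1-\pi)E[\psi(O(0);\theta)]$.

\begin{assumption}[Regularity]\label{a2}
The parameter set is compact, and $\Psi$ has a unique zero $\underline\theta$, which is interior and has first entry $\underline\Delta$. For $a=0,1$, $\psi(O(a);\theta)$ is square integrable, twice continuously differentiable in $\theta$, and has an integrable envelope. Its first two derivatives have integrable envelopes near $\underline\theta$. The Jacobian $\dot\Psi(\underline\theta)$ is invertible.
\end{assumption}

The influence function $IF(O)$ is the first entry of $-\dot\Psi(\underline\theta)^{-1}\psi(O;\underline\theta)$. Let $V$ be its variance under simple randomization, let $D=IF\{O(1)\}-IF\{O(0)\}$, and define $R^2$ by
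\[
VR^2=\pi(1-\pi)\,Cov(D,X^r)Var(X^r)^{-1}Cov(X^r,D).
\]
For fixed $t$, Theorem~1 of \cite{WL} gives a limit that is the sum of a normal variable with variance $V(1-R^2)$ and a truncated normal term that vanishes as $t\to0$. The expected extension is therefore the following property.

\begin{definition}
A sequence of designs is \emph{ideal} if it is defined with probability tending to one and
\[
\sqrt n(\hD-\underline\Delta)=\frac1{\sqrt n}\sum_{i=1}^nIF(O_i)+o_p(1)\xrightarrow{d}\mathrm{Normal}\{0,V(1-R^2)\}
\]
for every distribution of $W$ with the given law of $Z$, and every M-estimator satisfying Assumption~\ref{a2}.
\end{definition}

\section{Asymptotics with integer-valued rerandomization variables}\label{sec:int}

For $K>0$, we count the approximate integer relations among $1,\mu_1,\dots,\mu_q$ by
\[
\cN(K)=\#\left\{(a,k)\in\ZZ\times\ZZ^q:\ n(a+k^\top\mu)^2+|k|^2\le K^2\right\}.
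\]
We call $\mu$ \emph{resonant} if $k^\top\mu$ is an integer for some nonzero $k\in\ZZ^q$.

\begin{theorem}\label{thm1}
Consider threshold rerandomization in the integer case of Assumption~\ref{a1}.
\begin{enumerate}
\item[(1)] If $nt_n\to\infty$, the design is ideal.
\item[(2)] Suppose that $nt_n\to0$, and let $K_n=(nt_n)^{-1/2}$. The design is ideal if
\begin{equation}\label{eq:crit}
\cN(K_n)/K_n\to0 .
\end{equation}
If $\pi$ is rational, it is ideal only if \eqref{eq:crit} holds.
\end{enumerate}
\end{theorem}

When $nt_n\to0$, an arm size $N$ can be accepted only if $N\Zb$ is within $O(1/K_n)$ of an integer point. Condition~\eqref{eq:crit} ensures that these arm sizes are evenly spread on the scale $\sqrt n$. If it fails and $\pi$ is rational, then either the design is undefined with nonvanishing probability, or the normal limit fails for a Horvitz--Thompson estimator with outcomes affine in $Z$. The criterion has the following consequences.

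\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm1}, let $\pi$ be rational.
\begin{enumerate}
\item[(1)] For every $\mu$, the design can be ideal only if $n^{1+1/q}t_n\to\infty$.
\item[(2)] This condition is also sufficient if $q=1$ and $\mu$ is irrational, or if $\|k^\top\mu\|\ge c|k|^{-q-1/q}$ for some $c>0$ and all nonzero $k\in\ZZ^q$. The latter holds for almost every $\mu$.
\item[(3)] If $\mu$ is resonant and $nt_n\to0$, the design is not ideal.
\item[(4)] If $q\ge2$, then for each sequence with $nt_n\to0$, condition \eqref{eq:crit} fails on a dense $G_\delta$ set of $\mu$.
\end{enumerate}
\end{corollary}

Thus no theorem that covers all integer-valued covariates can reach $t_n=o(n^{-1})$, although almost every mean vector allows a further factor $n^{-1/q}$. This further range exists only because the arm sizes are random. If $N=\pi n$ is fixed, with $\pi$ rational, then $J=U-\pi T$, and a threshold $o(n^{-1})$ eventually cannot be met unless $\pi T$ is an integer vector.

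Best-choice rerandomization is always defined, and it meets the same obstruction at resonant means.

\begin{theorem}\label{thm2}
Consider best-choice rerandomization in the integer case of Assumption~\ref{a1}. It is ideal if $\nu_n=o(n^{q/2})$. For $\mu$ as in Corollary~\ref{cor}(2), it is ideal if $\nu_n=o(n^{(q+1)/2})$. If $\mu$ is resonant, $\pi$ is rational and $\nu_n/n^{q/2}\to\infty$, it is not ideal.
\end{theorem}

\begin{remark}\label{rem}
In the integer case, the obstruction acts through the arm sizes. Suppose that threshold rerandomization is defined with probability tending to one and that $G=O_p(1)$. Then the normal limit still holds for every M-estimator with $E[D]=0$, such as the unadjusted and ANCOVA estimators (see the end of Appendix~\ref{app:lem}). Section~\ref{sec:gen} shows that these estimators do fail for other discrete covariates.
\end{remark}

\section{Examples}\label{sec:ex}

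\begin{example}[\textbf{One balanced binary covariate}]\label{ex1}
Let $Z$ be Bernoulli$(1/2)$, let $\pi=1/2$, and let $n$ be odd. Write $S_A$, $S_Z$ and $S_{AZ}$ for the sums of $2A_i-1$, of $2Z_i-1$ and of their products. All three are odd, and
\[
4J=S_{AZ}-S_AS_Z/n .
\]
Any design with $J=o_p(1)$ therefore has $|S_A/\sqrt n|\cdot|S_Z/\sqrt n|\ge1-o_p(1)$. The more evenly the covariate splits the sample, the more unequal the arms must be.

Best-choice rerandomization has $J=o_p(1)$ when $\nu_n/\sqrt n\to\infty$, by the proof of Theorem~\ref{thm2}. So does threshold rerandomization with $n^{-2}\ll t_n\ll n^{-1}$. The latter is defined with probability tending to one. To see this, take $S_{AZ}=1$, and take $S_A$ within $2$ of $n/S_Z$ such that $U=(1+S_A+S_Z+n)/4$ is an integer. These counts are attainable because $S_A=O_p(\sqrt n)$, and they give $M=O_p(n^{-2})$.

Now let $Y(1)=Y(0)=1$. The Horvitz--Thompson estimator is $2S_A/n$, with $V=4$ and $R^2=0$. Since $S_Z/\sqrt n$ converges to a standard normal variable $\zeta$, the nominal 95\% interval has asymptotic coverage at most $P(|\zeta|\ge1/1.96)<0.61$.
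\end{example}

\begin{example}[\textbf{Three binary covariates}]
The trial reanalyzed in \cite{WL} balanced three binary variables. Consider unstratified rerandomization on three such variables, with all eight patterns possible and $\pi=1/2$. The critical threshold is $n^{-4/3}$ for almost all prevalences. It is $n^{-1}$ if one prevalence is rational or two prevalences are equal. For a given $n$ there is no discontinuity here, since moving $\mu$ by $O(n^{-1/2})$ changes $\cN(K)$ by at most a constant factor. What matters is whether $\mu$ is that close to satisfying relations with small coefficients.
\end{example}

\section{Extensions to general discrete rerandomization variables}\label{sec:gen}

Suppose now that $X^r$ takes $m\ge q+2$ values in $\RR^q$, as when the levels of a factor are given real-valued scores. After a translation, one value is $0$. Put $d=m-1$, let $Z$ collect the indicators of the other $d$ values, and let $B$ have these values as its columns. The law of $X^r$ is then parametrized by $(\mu,B)$, with $\mu$ in the open simplex. ``Almost every'' refers to Lebesgue measure on these parameters.

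\begin{theorem}\label{thm3}
For almost every $(\mu,B)$, the following holds for every $\pi$. Threshold rerandomization is ideal if $t_n\ge n^{-\gamma}$ for some $\gamma<m/q$. Best-choice rerandomization is ideal if $\nu_n\le n^\kappa$ for some $\kappa<m/2$.
\end{theorem}

Neither exponent can be improved, even for the two most familiar estimators of $\Delta^*=E[Y(1)-Y(0)]$. These are the difference in means and the ANCOVA estimator, that is, the coefficient of $A$ in the least-squares regression of $Y$ on $(1,A,X^r)$.

\begin{theorem}\label{thm4}
Let $\pi=1/2$, and let $n\to\infty$ through odd integers. Fix the conditional law of $(Y(1),Y(0))$ given $Z$, with finite variances and with $E[Y(1)+Y(0)\mid Z]$ not constant. Draw $(\mu,B)$ once from any density, and let probabilities include this draw. Consider either
\begin{enumerate}
\item[(1)] threshold rerandomization with $t_n=n^{-\gamma}$ and $m/q<\gamma<2m/q-1$, and put $w_n=n^{q(\gamma-1)/\{2(m-q)\}}$; or
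\item[(2)] best-choice rerandomization with $\nu_n=\lceil n^\kappa\rceil$ and $\kappa>m/2$, and put $w_n=\sqrt{n\log n}$.
\end{enumerate}
Then the design is defined with probability tending to one. For both estimators, $n|\hD-\Delta^*|/w_n$ and its reciprocal are $O_p(1)$. Consequently, for almost every fixed $(\mu,B)$, $\sqrt n|\hD-\Delta^*|\to\infty$ in probability along a subsequence.
\end{theorem}

Coin flips produce about $n^{m/2}$ typical vectors of treated counts in the $m$ levels. Once these are exhausted, better balance on $q$ linear combinations must come from atypical count vectors, which are badly imbalanced in the other directions. Linear adjustment for $X^r$ does not correct those directions. For one covariate with three generic values, for instance, ANCOVA has its usual limit at $t_n=n^{-2.99}$, but its error is of order $n^{-1/4}$ at $t_n=n^{-4}$. Hence the insensitivity of ANCOVA to the threshold \cite[Theorem 2]{WL} is not uniform, even over thresholds that can be met.

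\begin{remark}
We take $n$ odd to exclude samples in which every level can be halved exactly. In case (1), the true acceptance probability is smaller than any power of $n$. The design can nevertheless be sampled in polynomial time, by listing the $O(n^m)$ count vectors with their probabilities. Case (2) needs only polynomially many candidates.
\end{remark}

\section{Discussion}\label{sec:disc}

The rejection rate of at most 95\% recommended in \cite{WL} corresponds to a fixed threshold, and is asymptotically unaffected by our counterexamples. Our results concern procedures that search much harder for balance. With discrete covariates, such a search can invalidate the normal approximation after polynomially many candidates, and the exponent depends on the arithmetic of the covariate distribution.

Several cases remain open. We have not settled the boundary $t_n\asymp n^{-1}$ for resonant means, the necessity of \eqref{eq:crit} for irrational $\pi$, or the optimality of $n^{(q+1)/2}$ in Theorem~\ref{thm2}. We also do not treat stratified designs, or the part of the conjecture in \cite{WL} that concerns machine learning estimators.

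\appendix
\section{Proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi$, $B$ and the law of $Z$. Subscripts show further dependence. All arguments also apply along subsequences of $n$. Let $\cF=\sigma(W_1,\dots,W_n)$, and let $P^*$ and $E^*$ refer to one candidate allocation given $\cF$. Since $\pi$ is the allocation probability, we write $\ee(x)=\exp(2\varpi ix)$ with $\varpi=3.14\ldots$. We use four classical facts.

\begin{enumerate}
\item[(F1)] If every nonzero vector of the dual of a lattice $\Lambda\subset\RR^j$ has length at least $\lambda$, then every point of $\RR^j$ is within $j/(2\lambda)$ of $\Lambda$ \cite{Ba}.
\item[(F2)] Let a lattice in $\RR^j$ have successive minima $s_1\le\dots\le s_j$. Up to factors depending only on $j$, its covolume is $\prod_is_i$, and it has $\prod_i\max(1,R/s_i)$ points of length at most $R$ \cite{Ca,He}.
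\item[(F3)] By the lattice local limit theorem \cite{BR}, $P(T=\tau)\le Cn^{-d/2}$. For large $n$, also $P(T=\tau)\ge c_xn^{-d/2}$ for all $\tau\in\ZZ^d$ with $|\tau-n\mu|\le x\sqrt n$.
\item[(F4)] If each of $n$ independent variables falls in any interval of length $h$ with probability at most $1-\delta$, then their sum does so with probability at most $C(n\delta)^{-1/2}$. This is the Kolmogorov--Rogozin inequality \cite{Pe}.
\end{enumerate}

\subsection{Lemmas}\label{app:lem}

Let $P_1$ be the orthogonal projection onto the row space of $B$, and let $P_0=I_d-P_1$. Since $Z$ is bounded, \eqref{eq:M} gives
\begin{equation}\label{eq:J}
|P_1J|\le C_0\sqrt{nM}.
\end{equation}
Conversely, $nM\le C|P_1J|^2$ when $N/n$ is close to $\pi$ and $\widehat\Sigma$ is close to $\Sigma$. For $w,\rho>0$, we rescale the possible values $(j,u)\in\ZZ^{1+d}$ of $(N,U)$ by
\[
\Phi_{w,\rho}(j,u)=\left(\frac{j-\pi n}{w},\ \frac{P_0(u-j\Zb)}{w},\ \frac{P_1(u-j\Zb)}{\rho}\right).
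\]
The image is a translate of a $(d+1)$-dimensional lattice with covolume $w^{-(d+1-q)}\rho^{-q}$. Because $aj+k^\top u=(a+k^\top\Zb)j+k^\top(u-j\Zb)$, the dual lattice consists of the vectors
\[
\big(w(a+k^\top\Zb),\ wP_0k,\ \rho P_1k\big),\qquad(a,k)\in\ZZ^{1+d}.
\]
Let $\lambda_n(w,\rho)$ be the length of its shortest nonzero vector. It is nondecreasing in $\rho$.

\begin{lemma}\label{lem:llt}
Let $H$ be a square integrable function of $W$ with $E[H]=0$ and $E[HZ]=0$, and put $S_n=n^{-1/2}\sum_i(A_i-\pi)H_i$. Let $\chi(z)=E[\ee(zS)]$ for a centered normal $S$ with variance $\pi(1-\pi)E[H^2]$. Let $\phi$ be the centered normal density with covariance $\pi(1-\pi)\,\mathrm{diag}(1,\Sigma)$. Almost surely, for each $z\in\RR$ and uniformly in $(j,u)$,
\begin{equation}\label{eq:llt}
n^{(d+1)/2}E^*[\ee(zS_n)1\{N=j,U=u\}]=\chi(z)\,\phi\Big(\frac{j-\pi n}{\sqrt n},\frac{u-j\Zb}{\sqrt n}\Big)+o(1).
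\end{equation}
Almost surely, for all large $n$ and all $(j,u)$,
\begin{equation}\label{eq:tail}
n^{(d+1)/2}P^*(N=j,U=u)\le C\exp\{-|(j,u)-\pi(n,T)|/\sqrt n\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\widetilde Z_i=(1,Z_i)$. The support of $\widetilde Z_i$ generates $\ZZ^{1+d}$, and eventually each support point occurs at least $cn$ times. Hence $\sum_i\|\alpha^\top\widetilde Z_i\|^2\ge cn|\alpha|^2$ on the cube $[-1/2,1/2]^{1+d}$. The expectation in \eqref{eq:llt} is the integral over this cube of
\[
\ee\big(-\alpha^\top\{(j,u)-\pi(n,T)\}\big)\prod_iE^*\,\ee\big((A_i-\pi)(\alpha^\top\widetilde Z_i+zH_i/\sqrt n)\big).
\]
We have $|1-\pi+\pi\ee(x)|\le\exp(-c\|x\|^2)$ and $\|x+y\|^2\ge\|x\|^2/2-y^2$. So the product has modulus at most $C_{z,H}\exp(-cn|\alpha|^2)$.

Substitute $\alpha=\alpha'/\sqrt n$. Almost surely the empirical second moments of $(\widetilde Z_i,H_i)$ converge and $\max_i|H_i|=o(\sqrt n)$. By Lindeberg's theorem the product converges for each $\alpha'$. Its limit is $\chi(z)$ times the transform of the centered normal law with covariance $\pi(1-\pi)E[\widetilde Z\widetilde Z^\top]$. Dominated convergence gives \eqref{eq:llt}, with $(u-\pi T)-(j-\pi n)\mu$ in place of $u-j\Zb$. Replacing $\mu$ by $\Zb$ changes the normal density by $o(1)$ uniformly.

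For \eqref{eq:tail}, tilt $P^*$ by $\exp[\eta^\top\{(N,U)-\pi(n,T)\}]$, where $\eta$ has length $n^{-1/2}$ and the direction of $(j,u)-\pi(n,T)$. The normalizing constant is bounded by Hoeffding's lemma. The tilted coins are independent, with success probabilities bounded away from $0$ and $1$. The Fourier bound above then shows that each tilted point probability is at most $Cn^{-(d+1)/2}$.
\end{proof}

\begin{lemma}\label{lem:ideal}
If $\lambda_n(\sqrt n,\sqrt{nt_n})\to\infty$ in probability, threshold rerandomization is ideal. The same holds for best-choice rerandomization with $t_n=\nu_n^{-2/q}$.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume almost sure convergence. We argue given $\cF$. Write $y=(y_1,y_2,y_3)=\Phi_{\sqrt n,\sqrt{nt_n}}(N,U)$, so that $G=y_1$ and $J/\sqrt n=y_2+\sqrt{t_n}\,y_3$. Uniformly for bounded $y$,
\[
M/t_n\to Q(y_3)=\{\pi(1-\pi)\}^{-1}(By_3)^\top(B\Sigma B^\top)^{-1}By_3 .
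\]
The Voronoi cells of the lattice have volume $n^{-(d+1)/2}t_n^{-q/2}$, and their diameters vanish by (F1). Summing \eqref{eq:llt} over the lattice thus gives a Riemann sum. For bounded continuous $g$ and $x>0$,
\begin{equation}\label{eq:riem}
t_n^{-q/2}E^*[\ee(zS_n)g(y)1\{M<xt_n\}]\to\chi(z)\int g(y)\phi(y_1,y_2)1\{Q(y_3)<x\}\,dy .
\end{equation}
Large $y$ contribute negligibly: \eqref{eq:J} bounds $y_3$, and \eqref{eq:tail} supplies the envelope $C\exp\{-c|(y_1,y_2)|\}$.

In particular, $t_n^{-q/2}P^*(M<xt_n)\to c_*x^{q/2}$ for some $c_*>0$, so the threshold design is eventually defined. Take $x=1$ and normalize. Under this design $(S_n,G,J/\sqrt n)$ converges to three independent centered normal variables. The first two have variances $\pi(1-\pi)E[H^2]$ and $\pi(1-\pi)$. The third has the normal law with covariance $\pi(1-\pi)\Sigma$, conditioned to lie in the kernel of $B$.

The best-choice allocation has density $\nu_nh_n(M)$ with respect to $P^*$, where
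\[
P^*(M>s)^{\nu_n-1}\le h_n(s)\le P^*(M\ge s)^{\nu_n-1}.
\]
Since $\nu_n=t_n^{-q/2}$, we have $h_n(xt_n)\to\exp(-c_*x^{q/2})$, locally uniformly by monotonicity. The probability that the chosen $M$ is at least $xt_n$ has the same limit. The additional weight in \eqref{eq:riem} is therefore a function of $y_3$ alone. Letting $x\to\infty$ gives the same three limits as before.

Any square integrable function $D$ of $W$ can be written as $D=E[D]+\beta^\top(Z-\mu)+H$, with $H$ as in Lemma~\ref{lem:llt}. Then
\begin{equation}\label{eq:dec}
n^{-1/2}\sum_i(A_i-\pi)D_i=\{E[D]+\beta^\top(\Zb-\mu)\}G+\beta^\top J/\sqrt n+S_n .
\end{equation}
Given $\cF$, this converges to a centered normal law with variance
\[
\pi(1-\pi)\{E[D^2]-Cov(D,X^r)Var(X^r)^{-1}Cov(X^r,D)\}.
\]
Take $D=IF\{O(1)\}-IF\{O(0)\}$, and add the $\cF$-measurable term
\[
n^{-1/2}\sum_i[\pi IF\{O_i(1)\}+(1-\pi)IF\{O_i(0)\}].
\]
The latter obeys the ordinary central limit theorem, and the conditional limit of \eqref{eq:dec} is nonrandom. Hence $n^{-1/2}\sum_iIF(O_i)$ is asymptotically normal with variance $V(1-R^2)$. The same argument gives $n^{-1/2}\sum_i\psi(O_i;\underline\theta)=O_p(1)$.

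By \eqref{eq:dec} and truncation, $n^{-1}\sum_iA_if(W_i)\to\pi E[f(W)]$ in probability for every integrable $f$, and similarly in the control arm. Each coordinate of $\{\psi(O(a);\theta)\}_\theta$ has finite $L_1$ bracketing numbers \cite[Example 19.8]{vdV}, and multiplication by $A_i$ or $1-A_i$ preserves brackets. So $n^{-1}\sum_i\psi(O_i;\theta)\to\Psi(\theta)$ uniformly in probability, and $\widehat\theta$ is consistent. The envelopes for the derivatives now justify the expansion
\[
0=n^{-1}\sum_i\psi(O_i;\underline\theta)+\{\dot\Psi(\underline\theta)+o_p(1)\}(\widehat\theta-\underline\theta),
\]
which gives asymptotic linearity.
\end{proof}

To verify Remark~\ref{rem}, note that the design coincides with $P^*$ once $\cF$ and $(N,U)$ are given. In the integer case $J/\sqrt n\to0$ by \eqref{eq:J}. If $G=O_p(1)$, dividing \eqref{eq:llt} by its value at $z=0$ gives the same conditional limit for $S_n$. Then \eqref{eq:dec} is $O_p(1)$ for every $D$, and has the stated limit when $E[D]=0$. The rest of the proof is unchanged.

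\subsection{Results for integer-valued variables}

Here $d=q$ and $P_0=0$. Put $\xi=\sqrt n(\Zb-\mu)$ and
\[
\omega(a,k)=\sqrt n(a+k^\top\Zb)=\sqrt n(a+k^\top\mu)+k^\top\xi .
\]
The vectors $g(a,k)=(\sqrt n(a+k^\top\mu),k)$ form a lattice with covolume $\sqrt n$, and $\cN(R)$ counts those of length at most $R$. Let $s_1\le\dots\le s_{q+1}$ be its successive minima, and put $f_n(R)=\cN(R)/R$. By (F2),
\begin{equation}\label{eq:f}
f_n(R)\asymp\max_{0\le j\le q+1}\frac{R^{j-1}}{s_1\cdots s_j},\qquad s_1\cdots s_{q+1}\asymp\sqrt n .
\end{equation}
It follows that, for $h\ge1$,
\begin{equation}\label{eq:grow}
f_n(hR)\le Ch^qf_n(R)\ \text{ for all }R,\qquad f_n(hR)\ge chf_n(R)\ \text{ if }R\ge s_2 .
\end{equation}

\begin{lemma}\label{lem:short}
Let $x\ge1$, $s_1\ge2\ell$ and $R\le\ell\sqrt n$. The probability that $|\xi|\le x$ and some nonzero $(a,k)$ satisfies $|\omega(a,k)|\le\ell$ and $|k|\le R$ is at most $C_x\ell f_n(R)$.
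\end{lemma}

\begin{proof}
We may take $(a,k)$ primitive. On this event, $2\ell\le|g|\le\ell+2x|k|$, so $|g|\le4x|k|\le4xR$. Fix a pair satisfying these last inequalities. There are two support points $z,z'$ of $Z$ with $|k^\top(z-z')|\ge c|k|$. By (F4),
\[
P(|\omega(a,k)|\le\ell)\le C(\ell/|k|+n^{-1/2})\le C_x\ell/|g| .
\]
It remains to sum $1/|g|$ over the primitive vectors of length at most $R'=4xR$. At most two of them are shorter than $s_2$, and these contribute at most $2/s_1\le Cf_n(R')$. For $r=2^{-j}R'\ge s_2$, those with $r/2<|g|\le r$ contribute at most $2f_n(r)\le C2^{-j}f_n(R')$, by \eqref{eq:grow}. The total is at most $Cf_n(R')\le C_xf_n(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}, sufficiency]
We have $\lambda_n(\sqrt n,\rho)\ge\min(\sqrt n,\rho)$, so Lemma~\ref{lem:ideal} gives part (1). Under \eqref{eq:crit}, formula \eqref{eq:f} gives $s_1\to\infty$ and $K_n^q=o(\sqrt n)$. If $\lambda_n(\sqrt n,1/K_n)\le L$, some nonzero pair has $|\omega|\le L$ and $|k|\le LK_n$. For fixed $L$, this has probability tending to zero, by Lemma~\ref{lem:short}, \eqref{eq:grow} and the tightness of $\xi$. Lemma~\ref{lem:ideal} applies.
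\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}, necessity]
Let $v\ge2$ be the reduced denominator of $\pi$, and suppose that the design is ideal. Take $Y(1)=\pi(\beta_0+\beta^\top Z)$ and $Y(0)=(1-\pi)(\beta_0-\beta^\top Z)$. The Horvitz--Thompson estimator $n^{-1}\sum_i\{A_iY_i/\pi-(1-A_i)Y_i/(1-\pi)\}$ satisfies Assumption~\ref{a2}. It has $R^2=0$ and scaled error $2\beta_0G+\beta^\top\xi$. By the Cram\'er--Wold device,
\begin{equation}\label{eq:CW}
(G,\xi)\xrightarrow{d}\mathrm{Normal}[0,\mathrm{diag}\{\pi(1-\pi),\Sigma\}].
\end{equation}
For $(a,k)\in\ZZ^{1+q}$, the number $b=an+k^\top T=\sqrt n\,\omega(a,k)$ is an integer, and
\begin{equation}\label{eq:key}
\pi b+\omega(a,k)G+k^\top J=aN+k^\top U\in\ZZ .
\end{equation}
Every acceptable allocation has $|J|\le C_0/K_n\to0$.

Suppose first that $\mu$ is resonant, say $a+k^\top\mu=0$ with $k\ne0$. Multiplying \eqref{eq:key} by $v$ gives $\|v(k^\top\xi)G\|\le v|k||J|\to0$, which contradicts \eqref{eq:CW}.

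Suppose next that $\mu$ is not resonant, so that $s_1\to\infty$. If \eqref{eq:crit} fails, pass to a subsequence along which $f_n(K_n)$ is bounded away from zero. Constants may now depend on this bound. They do not depend on the small number $\varepsilon>0$, which is fixed while $n\to\infty$. We will show that, for large $n$,
\begin{equation}\label{eq:heavy}
P(\text{every acceptable allocation has }|G|\ge c/\varepsilon)\ge c\,\varepsilon^{q+1}.
\end{equation}
For small $\varepsilon$ this contradicts the normal tail in \eqref{eq:CW}.

\emph{Step 1: choosing a radius.} Let $R_0=\varepsilon\min(K_n,\sqrt n)$. By \eqref{eq:f}, $f_n(\sqrt n)\ge c$. Hence \eqref{eq:grow} gives $f_n(R_0)\ge\delta$, where $\delta=c_1\varepsilon^q$ for a constant $c_1>0$. For $2/\delta<r<s_2$ and large $n$, we have $f_n(r)\le1/r+2/s_1<\delta$. Since $R_0\to\infty$, it follows that $R_0\ge s_2$. Starting from $R_0$, halve the radius for as long as $f_n\ge\delta$ remains true. Because $s_2\to\infty$, the radius never falls below $s_2$. By \eqref{eq:grow} we arrive at $R$ with
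\[
s_2\le R\le\varepsilon\min(K_n,\sqrt n),\qquad\delta\le f_n(R)\le C\delta .
\]

\emph{Step 2: finding a relation that is nonzero modulo a prime.} Fix a prime $p$ dividing $v$, and $x\ge1$ with $P(|\xi|\le x)\ge3/4$ for all $n$. Put $\ell=\eta/\delta$ for a small constant $\eta$. We take $\varepsilon$ small enough that $\ell\ge1$. Define the norm
\[
|(a,k)|_*=\max\{|\omega(a,k)|/\ell,\ |k|/R\}.
\]
Let $\mathcal E$ be the set of values of $T$ for which $|\xi|\le x$ and every nonzero integer pair has norm greater than one. If $\eta$ is small enough, Lemma~\ref{lem:short} gives $P(T\in\mathcal E)\ge1/2$.

Fix $T\in\mathcal E$ and $h\ge1$. By \eqref{eq:grow}, at least $ch^2\delta R$ pairs have $|g|\le hR$, and they all satisfy $|\omega|\le2xhR$. Cover this range of $\omega$ by at most $5xR/\ell$ intervals of length $h\ell$. One interval contains at least $c\eta h^2/(5x)$ of the pairs. Subtracting one of these from all of them gives the same number of pairs with norm at most $2h$. A line through the origin contains at most $4h+1$ such pairs. So for a large enough constant $h$, two of them are linearly independent.

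The integer points in the plane that they span form a primitive lattice of rank two. It has a basis with norms at most $3h$: take the primitive vector along the first pair, and reduce a second basis vector modulo it. A basis of a primitive sublattice remains independent modulo $p$, so its two members cannot both have $k\equiv0\pmod p$. Thus each $\tau\in\mathcal E$ has a pair $(a,k)$ with
\begin{equation}\label{eq:pair}
|k|\le3hR,\qquad|an+k^\top\tau|\le3h\ell\sqrt n,\qquad k\not\equiv0\pmod p .
\end{equation}
Moreover $|k|\to\infty$ uniformly, because $s_1\le|g|\le3h\ell+2x|k|$.

\emph{Step 3: making the relation more accurate.} For each $\tau\in\mathcal E$, choose a coordinate $i$ that maximizes $|k_i|$. Some $i$ is chosen by at least a fraction $1/q$ of $\mathcal E$, and we keep only those $\tau$. On the line through $\tau$ parallel to the $i$th axis, define the concentric intervals
\[
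I_\tau=\{\tau':|an+k^\top\tau'|\le3h\ell\sqrt n\},\qquad I'_\tau=\{\tau':|an+k^\top\tau'|\le3h\varepsilon\sqrt n\}.
\]
The first contains $\tau$ and has length $o(\sqrt n)$. The second is shorter by the factor $\varepsilon/\ell$, and has length at least $2$ because $|k|\le3h\varepsilon\sqrt n$.

On each line, the Vitali covering lemma gives disjoint intervals $I_\tau$ whose threefold dilates cover all the retained points. A dilate contains at most $4|I_\tau|$ integer points, while $I'_\tau$ contains at least $|I'_\tau|/2$. Also $\#\mathcal E\ge cn^{q/2}$ by (F3). The selected $I'_\tau$ therefore contain at least $c(\varepsilon/\ell)n^{q/2}$ integer points in total.

For each such point $\tau'$, with its pair $(a,k)$, choose $j$ with $p\nmid k_j$. The value of $b$ is not divisible by $p$ at one of $\tau'$ and $\tau'+e_j$, where $e_j$ is the $j$th unit vector. Let $\mathcal E'$ collect the points obtained in this way. Each arises at most $q+1$ times, and all lie within $(x+1)\sqrt n$ of $n\mu$. By (F3),
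\[
P(T\in\mathcal E')\ge c\varepsilon/\ell\ge c\,\varepsilon^{q+1}.
\]

\emph{Step 4: applying the integrality constraint.} If $T\in\mathcal E'$, some pair satisfies $p\nmid b$, $|\omega|\le6h\varepsilon$ and $|k|\le3h\varepsilon K_n$. Then $\|\pi b\|\ge1/v$. For small $\varepsilon$, every acceptable allocation has $|k^\top J|\le3hC_0\varepsilon\le1/(2v)$. Now \eqref{eq:key} forces $|G|\ge1/(12vh\varepsilon)$, which proves \eqref{eq:heavy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The term $j=q+1$ in \eqref{eq:f}, at $R=K_n$, is of order $K_n^q/\sqrt n=(n^{1+1/q}t_n)^{-q/2}$. Part (1) follows by applying Theorem~\ref{thm1} along any subsequence on which $n^{1+1/q}t_n$ is bounded. For resonant $\mu$, $s_1$ is bounded, and the term $j=1$ gives part (3).

For part (2), it suffices to verify the hypothesis of Lemma~\ref{lem:ideal}. By monotonicity we may replace $t_n$ with $\min(t_n,n^{-1-1/(2q)})$, and it then suffices to verify \eqref{eq:crit}. The terms $j=0$ and $j=q+1$ in \eqref{eq:f} vanish. If $q=1$, the remaining term $1/s_1$ vanishes for irrational $\mu$. Under the Diophantine condition, $s_1\ge cn^{1/\{2(q+1+1/q)\}}$, while $K_n\le n^{1/(2q)}$ eventually. For $1\le j\le q$ we have $(j-1)(q+1+1/q)<jq$, so $K_n^{j-1}/s_1^j\to0$. The Diophantine condition holds almost everywhere by the Borel--Cantelli lemma.

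For part (4), let $\mu$ be a rational vector. Its exact relations give $\cN(K_n/2)\ge c_\mu K_n^q\ge K_n$ for large $n$. For each such $n$, $\cN(K_n)\ge K_n$ holds on a neighborhood of $\mu$. So for each $n_0$, the set $\bigcup_{n\ge n_0}\{\mu:\cN(K_n)\ge K_n\}$ has dense interior. Baire's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
In the first two cases, the hypothesis of Lemma~\ref{lem:ideal} with $t_n=\nu_n^{-2/q}$ has just been verified. For the last case, it suffices to show that the chosen allocation has $J=o_p(1)$. The resonant case of the preceding necessity proof then applies.

Fix $\rho>0$ and $x\ge1$. For large $n$, the event $\lambda_n(x\sqrt n,\rho)<q+1$ requires $\|k^\top\Zb\|\le(q+1)/(x\sqrt n)$ for some $k$ with $0<|k|\le(q+1)/\rho$. By the central limit theorem, it has probability at most $C_\rho/x+o(1)$. Outside this event, (F1) shows that the Voronoi cells of the points with $|\Phi_{x\sqrt n,\rho}|\le1$ cover the ball of radius $1/2$. There are thus at least $cx\sqrt n\rho^q$ such points.

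For large $n$, each of them has $nM\le C\rho^2$, and has $P^*$-probability at least $c_xn^{-(q+1)/2}$ by Lemma~\ref{lem:llt}. Since $\nu_n/n^{q/2}\to\infty$, one of them is drawn with probability tending to one. By \eqref{eq:J}, the chosen allocation then has $|J|\le C\rho$. Let $x\to\infty$ and then $\rho\to0$.
\end{proof}

\subsection{Results for general discrete variables}

Now $d=m-1>q$. Let $\Pi$ be the law under which $\mu$ is uniform on the simplex, $B$ independently has standard normal entries, and the data are drawn given $(\mu,B)$. The parameter marginal of $\Pi$ is equivalent to Lebesgue measure. The row space of $B$ is uniformly distributed and independent of $T$. Hence, for fixed $y\ne0$,
\begin{equation}\label{eq:proj}
\Pi(|P_1y|\le s)\le C(s/|y|)^q,\qquad\Pi(|P_0y|\le s)\le C(s/|y|)^{d-q}.
\end{equation}
Under $\Pi$, the vector of level counts is uniform over its $\binom{n+d}{d}$ possible values. The law of $T$ modulo $n$ is therefore at most $C$ times the uniform law on $(\ZZ/n\ZZ)^d$. Constants in bounds under $\Pi$ do not depend on $(\mu,B)$.

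\begin{proof}[Proof of Theorem~\ref{thm3}]
By Lemma~\ref{lem:ideal} and monotonicity, it suffices to treat $t_n=n^{-\gamma}$ for each rational $\gamma\in(1,m/q)$. Put $K=(nt_n)^{-1/2}$ and $L=\log n$. Then $K^q=n^{(m-q)/2-\varepsilon}$ for some $\varepsilon>0$.

With probability tending to one, $|\Zb-\mu|\le L/\sqrt n$. If also $\lambda_n(\sqrt n,1/K)<L$, then $\|k^\top\Zb\|\le L/\sqrt n$ for some $k$ in
\[
\mathcal K_n=\{k\in\ZZ^d:\ 0<|k|\le2LK,\ |P_0k|\le L/\sqrt n,\ \|k^\top\mu\|\le2L|k|/\sqrt n\}.
\]
We claim that, for almost every $(\mu,B)$,
\begin{enumerate}
\item[(a)] $L^2\sum_{k\in\mathcal K_n}1/\min(|k|,\sqrt n)\to0$;
\item[(b)] for large $n$, no nonzero $k'\in\ZZ^d$ has $|k'|\le2K/\sqrt n+1$ and $|P_0k'|\le2L/\sqrt n$.
\end{enumerate}
The last condition defining $\mathcal K_n$ has $\Pi$-probability at most $CL\min(|k|,\sqrt n)/\sqrt n$. Use \eqref{eq:proj} and $\sum_{0<|k|\le R}|k|^{q-d}\le CR^q$. The quantity in (a) then has mean at most $CL^CK^qn^{-(m-q)/2}$, and the number of vectors in (b) has mean at most $CL^C(K/\sqrt n+1)^qn^{-(d-q)/2}$. Both bounds decay polynomially. They also hold, up to constants, for the maxima over $2^j\le n<2^{j+1}$, as one sees by using the least favorable endpoint in each condition. The Borel--Cantelli lemma proves the claim.

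Fix such $(\mu,B)$ and $k\in\mathcal K_n$. Majorize the indicator of $\|x\|\le L/\sqrt n$ by a multiple of a Fej\'er kernel. Since $|E\,\ee(\alpha^\top Z)|\le\exp(-c\|\alpha\|^2)$, we get
\[
P(\|k^\top\Zb\|\le L/\sqrt n)\le\frac{CL}{\sqrt n}\sum_{|h|\le\sqrt n/L}\exp(-cn\|hk/n\|^2).
\]
The terms with $\|hk/n\|>L/\sqrt n$ sum to $o(1)$. For any other $h$, the integer point $k'$ nearest to $hk/n$ satisfies both inequalities in (b). So $k'=0$ and $|h|\le L\sqrt n/|k|$. The probability is thus at most $CL^2/\min(|k|,\sqrt n)$. By (a), $P\{\lambda_n(\sqrt n,1/K)<L\}\to0$.
\end{proof}

\begin{lemma}\label{lem:gen}
Fix $\varepsilon>0$ and a nonzero $\beta\in\RR^d$. Let $1\le L<w\le n^{1-\varepsilon}$, $0<\rho\le1$ and $1/w\le\delta\le1$. With constants depending only on $m$, $\varepsilon$ and $\beta$:
\begin{enumerate}
\item[(1)] $\Pi\{\lambda_n(w,\rho)<L\}\le CL^m/(\rho^qw^{m-q})$.
\item[(2)] Consider the event that some $(j,u)\in\ZZ^{1+d}$ with $j\ne0$ and $|(j,u)|\le w$ satisfies $|P_1y|\le\rho$ and $|\beta^\top y|\le\delta w$, where $y=u-j\Zb$. Its $\Pi$-probability is at most $C\rho^qw^{m-q}\delta^{1/2}+Cn^{-\varepsilon/2}$.
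\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_0(n)\le Cn^{\varepsilon/2}$ be the number of divisors of $n$.

(1) A nonzero dual vector shorter than $L$ has $0<|k|\le R=2L/\rho$, $\|k^\top\Zb\|\le L/w$ and $|P_0k|\le L/w$. The last two events are independent. Put $h_k=\gcd(k_1,\dots,k_d,n)$. Their probabilities are at most $C(L/w+h_k/n)$ and $C\{L/(w|k|)\}^{d-q}$, respectively. Moreover,
\[
\sum_{0<|k|\le R}h_k|k|^{q-d}\le C\sum_{h\mid n}h^{1+q-d}(R/h)^q\le C\sigma_0(n)R^q .
\]
Since $\sigma_0(n)/n\le C/w$, the union bound gives (1).

(2) Fix $j$ and condition on $T$, so that $y$ ranges over a translate of $\ZZ^d$ with $|y|\le2w$. For $R\ge1/2$, the number of such $y$ with $|y|\le R$ and $|\beta^\top y|\le\delta w$ is at most
\[
CR^{d-1}\min(R,\delta w)\le CR^{d-1/2}(\delta w)^{1/2}.
\]
By \eqref{eq:proj} and summation over dyadic $R$, the points with $|y|\ge1/2$ contribute at most $C\rho^qw^{d-q}\delta^{1/2}$ to the probability.

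At most one point has $|y|<1/2$, and then $|y|=\|j\Zb\|$. Put $h=\gcd(j,n)$. The law of $j\Zb$ modulo one is at most $C$ times the uniform law on the grid with spacing $h/n$. Hence $\|j\Zb\|=0$ with probability at most $Ch/n$. Since $d>q$, the mean of $\|j\Zb\|^{-q}1\{\|j\Zb\|>0\}$ is bounded. This point therefore contributes at most $C\rho^q+Ch/n$.

Sum over $0<|j|\le w$, using $\sum_j\gcd(j,n)\le2w\sigma_0(n)$ and $w^{d-q}\delta^{1/2}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Let $L=L_n\to\infty$ be any sequence with $L\le\log\log n$. We show that, with $\Pi$-probability tending to one, the design is defined and
\begin{equation}\label{eq:goal}
L^{-C_m}\le n|\hD-\Delta^*|/w_n\le L^{C_m},
\end{equation}
where $C_m$ depends only on $m$. Absolute continuity transfers this to any density for $(\mu,B)$. Since $L$ may grow arbitrarily slowly, the two $O_p(1)$ statements follow. The final assertion follows because $w_n/\sqrt n\to\infty$, and convergence in measure implies convergence almost everywhere along a subsequence. Outside Lemma~\ref{lem:gen}, constants may depend on $(\mu,B)$. The corresponding conditional statements pass to $\Pi$ by dominated convergence.

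Define $\rho_n$ by $\rho_n^qw_n^{m-q}=1$. In case (1), $\rho_n=\sqrt{nt_n}$. Put $F=2(N,U)-(n,T)$. Almost surely, each level eventually has at least $cn$ members. Every integer value $(j,u)$ of $(N,U)$ with $|F|=o(n)$ is then attainable, and Stirling's formula for the $m$ binomial counts gives
\begin{equation}\label{eq:stir}
P^*(N=j,U=u)\ge cn^{-m/2}\exp(-C|F|^2/n).
\end{equation}
Hoeffding's inequality gives $P^*(|F|>s)\le C\exp(-cs^2/n)$.

In case (1), apply Lemma~\ref{lem:gen}(1) with $w=L^{m+1}w_n$ and $\rho=\rho_n$. By (F1), with probability tending to one some integer point has $|\Phi_{w,\rho}|\le m/(2L)$. It satisfies $|F|\le Cw/L$ and $M\le Ct_n/L^2<t_n$. The design is therefore defined, and \eqref{eq:stir} bounds its acceptance probability from below. Since $w^2/n$ grows polynomially, $P^*(|F|>Lw)$ is negligible compared with this lower bound.

In case (2), apply Lemma~\ref{lem:gen}(1) with $w=w_n$ and $\rho=L^{m+1}\rho_n$. We obtain an integer point with $|F|\le Cw_n/L$ and $nM\le C\rho^2$. By \eqref{eq:stir}, its probability is at least $n^{-m/2-o(1)}$, so it is drawn with probability tending to one. By a union bound, with probability tending to one no candidate has $|F|>Lw_n$.

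In both cases, using \eqref{eq:J}, the chosen allocation satisfies
\begin{equation}\label{eq:up}
|F|\le L^{m+2}w_n,\qquad|2P_1J|\le L^{m+2}\rho_n
\end{equation}
with probability tending to one.

Because $Z$ is a vector of level indicators, we can write $E[Y(a)\mid Z]=\alpha_a+\beta_a^\top Z$. By assumption $\beta=\beta_1+\beta_0\ne0$. Write $F=(j,u)$. Then $u-j\Zb=2J$, and $j\ne0$ because $n$ is odd. Apply Lemma~\ref{lem:gen}(2), with $w$ and $\rho$ equal to the two bounds in \eqref{eq:up} and with $\delta=L^{-2(m+1)(m+2)}$. Its probability bound is $CL^{-(m+2)}+o(1)$. Hence, with probability tending to one,
\begin{equation}\label{eq:two}
\delta w_n\le|2\beta^\top J|\le CL^{m+2}w_n .
\end{equation}

The arm means of $Z$ are $\Zb+J/N$ and $\Zb-J/(n-N)$. Given all the $Z_i$ and $A_i$, the outcome residuals are independent and centered, with bounded variances. The difference in means therefore satisfies
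\[
\hD-\Delta^*=\Big(\frac{\beta_1}{N}+\frac{\beta_0}{n-N}\Big)^\top J+O_p(n^{-1/2})
=\frac{2\beta^\top J}{n}+O_p\Big(\frac{|F|^2}{n^2}+n^{-1/2}\Big).
\]
For large $n$ we have $\sqrt{n\log n}\le w_n\le n^{1-\varepsilon}$ with some $\varepsilon>0$. By \eqref{eq:up} and $L\le\log\log n$, the remainder is $o_p(\delta w_n/n)$. Now \eqref{eq:two} gives \eqref{eq:goal}.

The ANCOVA estimator differs from the difference in means by its fitted slope times the difference between the arm means of $X^r$. The slope is $O_p(1)$, because the pooled within-arm covariance of $X^r$ converges to $B\Sigma B^\top$. The difference between the arm means is $O_p(L^{m+2}\rho_n/n)=o_p(1/n)$. So \eqref{eq:goal} also holds for ANCOVA.
\end{proof}

\end{document}
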